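\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\NN{\mathcal{N}}
\def\eps{\varepsilon}
\def\loi{\stackrel{\mathcal D}{\longrightarrow}}

\title{The critical subsampling step in the central limit theorem\\ for dependent processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Keep one observation out of $m$ in a stationary sample of size $n$. We determine how large $m$ must be for the mean of the retained values to satisfy the central limit theorem of the independent case. The process may be any square integrable function of an i.i.d., strongly mixing or $\theta$-weakly dependent sequence, with no rate of dependence. Let $\Lambda_n$ be the $n$-th partial sum of the series in the classical mixingale condition. Every step $m\gg\Lambda_n^2$ works. For almost every step $m\gg\Lambda_n$, the central limit theorem follows from the convergence of the variance alone. Both thresholds are optimal. In particular the second statement holds for all these processes at steps of order $\sqrt n$, and at no smaller order. With a random fractional step the thresholds disappear: the central limit theorem holds if and only if the error of the full sample mean is negligible. This yields a step computed from the data.
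\end{abstract}

\section{Introduction}

The subject of this paper is the central limit theorem (C.L.T.) for the subsampled sums
\begin{equation}\label{S}
S_{n,m}=\frac1{\sqrt k}\sum_{i=1}^{k}X_{im},\qquad k=[n/m],
\end{equation}
of a stationary sequence with mean zero and variance $\sigma^2$. Bardet, Doukhan, Lang and Ragache (2008) proposed these sums as a way to recover the limit $\NN(0,\sigma^2)$ when the dependence is too strong for the usual C.L.T. They assume a moment of order greater than $2$, and either $\theta_m\sqrt k\to0$ or $\lambda_mk^{3/2}\to0$, where $\theta_r$ and $\lambda_r$ are weak dependence coefficients in the sense of Doukhan and Louhichi (1999). They also point out two drawbacks. Data are lost, and the step cannot be chosen unless the rate of dependence is known. Both lead to the same question.

\begin{center}
How large must the step be, and what must be known about the process to choose it?
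\end{center}

One would not expect the covariances to be enough. Herrndorf (1983) built an uncorrelated, strongly mixing sequence which does not satisfy the C.L.T. We show that the covariances are enough for almost every step above a critical size, and we find this size.

For a process adapted to a filtration $(\F_t)$ it is
$$
\Lambda_n=\sum_{r=1}^n\frac{\|\E(X_r\mid\F_0)\|_2}{\sqrt r}\,;
$$
the non causal version is given below. Boundedness of $\Lambda_n$ is a classical condition for the C.L.T. of the full sample (see McLeish, 1975, and Peligrad and Utev, 2006). Here $\Lambda_n$ may diverge, and there are three regimes (Theorems \ref{main} and \ref{sharp}).
\begin{itemize}
\item If $m\gg\Lambda_n^2$, the C.L.T. holds at every step.
\item If $m\gg\Lambda_n$, then at almost every step the C.L.T. holds as soon as the variance of $S_{n,m}$ tends to $\sigma^2$. In the worst case about $\Lambda_n^2/M$ steps of $[M,2M]$ are exceptions.
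\item If $m\ll\Lambda_n$, the C.L.T. may fail at all steps simultaneously, even for a sub-Gaussian white noise.
\end{itemize}
Since $\Lambda_n=o(\sqrt n)$ for every process that we consider, the second statement requires no information on the rate when $m$ is at least of order $\sqrt n$. This order cannot be lowered.

The obstruction is arithmetic: integer steps only see the spectrum near rational frequencies. It vanishes for systematic sampling with a random real step. In that case the C.L.T. holds exactly when the error of the full sample mean is $o(k^{-1/2})$ in probability (Theorem \ref{frac}). So for each process, subsampling reaches every rate slower than both $\sqrt n$ and the rate of the sample mean. We deduce a step computed from the data, which is valid whenever the sample mean has a limit law without an atom at $0$, at an unknown regularly varying rate.

The closest earlier result in spirit is due to Peligrad and Wu (2010). They prove a C.L.T. for the Fourier transform of a regular sequence at almost every frequency, with no rate; see also Cohen and Conze (2013) and Bj\"orklund (2026). We borrow from these works the idea that averaging over a parameter can replace a rate in a martingale approximation. Their theorems do not apply to (\ref{S}), because the rational frequencies form a null set. We use instead the large sieve, as in the study of primes in progressions by Davenport and Halberstam (1966). The asymptotic theory of systematic sampling from a stationary population goes back to Iachan (1983). Hamadou {\it et al.} (2026) obtain Gaussian limits under unknown dependence by giving independent random weights to the observations. There the weights provide independent summands, while our designs have at most two parameters.

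Section \ref{method} presents the method and the main theorem. Section \ref{examples} describes the processes which are covered. Section \ref{appli} treats optimality, fractional steps and the choice of the step. The remaining proofs are gathered in Section \ref{proofs}.

\section{Projection method}\label{method}

Let $T$ be an invertible measure preserving map of a probability space, and let $\F_t=T^{-t}\F_0$ be an increasing filtration. Let $X_t=X_0\circ T^t$, where $X_0$ is real, $\E X_0=0$ and $\E X_0^2=\sigma^2<\infty$. Write $\rho(h)=\E(X_0X_h)$. For $r,n\ge1$ set
$$
\delta_r=\big\|X_0-\E(X_0\mid\F_{r-1})+\E(X_0\mid\F_{-r})\big\|_2,
\qquad
\Lambda_n=\sum_{r=1}^n\frac{\delta_r}{\sqrt r}.
$$

\noindent{\bf Assumption R:} $T$ is mixing in the sense of ergodic theory, and $\delta_r\to0$.

\medskip
Such a process is called {\it regular}, and this is assumed throughout. It implies $\Lambda_n=o(\sqrt n)$. As in Hannan (1973), we use the orthogonal projections $P_t=\E(\cdot\mid\F_t)-\E(\cdot\mid\F_{t-1})$. With $p_t=\|P_tX_0\|_2$,
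$$
X_0=\sum_{t\in\Z}P_tX_0,\qquad \delta_r^2=\sum_{|t|\ge r}p_t^2 .
$$
For a fixed integer $w\ge1$, define
$$
Y_t=\sum_{|s|<w}P_{t+s}X_t,\qquad \sigma_w^2=\E Y_0^2=\sigma^2-\delta_w^2,\qquad K=\sum_{|s|<w}p_s,\qquad
Z_{n,m}=\frac1{\sqrt k}\sum_{i=1}^kY_{im}.
$$
Let $W_2$ be the quadratic Wasserstein distance. Convergence for $W_2$ is convergence in distribution together with convergence of the second moment.

Three lemmas are needed. The first is a form of the martingale C.L.T.

\begin{lemma}\label{mart}
Fix $w$. Let $I\subset\Z$ be a finite set with gaps at least $2w$, and let $\sum_{t\in I}x_t^2=1$. Then
$W_2\big(\sum_{t\in I}x_tY_t,\ \NN(0,\sigma_w^2)\big)\to0$ as $\max|x_t|\to0$, uniformly in $I$ and $(x_t)$.
\end{lemma}

The other two compare $S_{n,m}$ with $Z_{n,m}$. For large steps, the usual mixingale estimate applies to the subsampled sequence.

\begin{lemma}[Comparison I]\label{comp1}
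If $4w\le m\le n$, then $\|S_{n,m}-Z_{n,m}\|_2\le\delta_w+7\Lambda_n/\sqrt m$.
\end{lemma}

For smaller steps we compute the remainder instead of bounding it. Put
$$
v_{n,m}=\E S_{n,m}^2,\qquad c(h)=\E(X_hY_0),\qquad R_{n,m}=\sum_{0<|j|<k}\Big(1-\frac{|j|}k\Big)c(jm).
$$
For $m\ge2w$ we have $\E Z_{n,m}^2=c(0)=\sigma_w^2$, and hence
\begin{equation}\label{pyth}
\|S_{n,m}-Z_{n,m}\|_2^2=v_{n,m}-\sigma^2+\delta_w^2-2R_{n,m}.
\end{equation}
The gain is that $c$ is always square summable, however slowly $\rho$ decreases. This makes $R_{n,m}$ small on average over $m$.

From now on $(M_n)$ is a sequence of integers with $M_n\to\infty$ and $M_n=o(n)$. Let $\tau(M)$ be the largest number of divisors of an integer in $[1,2M]$, so that $\tau(M)=M^{o(1)}$.

\begin{lemma}[Comparison II]\label{comp2}
Fix $w$.
\begin{enumerate}
\item[(i)] If $4w\le M\le n/2$, every set $\mathcal B$ of integers of $[M,2M]$ satisfies
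$$\sum_{m\in\mathcal B}|R_{n,m}|\le9K\Lambda_n\sqrt{\tau(M)\,|\mathcal B|/M}.$$
\item[(ii)] If $\Lambda_n=o(M_n)$, then $\displaystyle\frac1{M_n}\sum_{m=M_n}^{2M_n}\frac{|R_{n,m}|}{1+v_{n,m}}\to0$.
\end{enumerate}
\end{lemma}

Write $d_{n,m}=W_2\big(S_{n,m},\NN(0,\sigma^2)\big)$.

\begin{definition}
For $\eps>0$, the set $\mathcal E_n(\eps)$ of {\it exceptional steps} consists of the integers $m\in[M_n,2M_n]$ such that
$$d_{n,m}^2>v_{n,m}-\sigma^2+\eps\,(1+v_{n,m}).$$
\end{definition}

At all other steps, the excess of variance controls the distance to the normal law.

\begin{theorem}[C.L.T. for integer steps]\label{main}
Let $X$ be regular and $\eps>0$.
\begin{enumerate}
\item[(a)] If $\Lambda_n^2=o(M_n)$, then $\max_{M_n\le m\le2M_n}d_{n,m}\to0$.
\item[(b)] For some constant $C$ and all large $n$, $\ |\mathcal E_n(\eps)|\le C\,\tau(M_n)\,\Lambda_n^2/M_n$.
\item[(c)] If $\Lambda_n=o(M_n)$, then $|\mathcal E_n(\eps)|=o(M_n)$. Consequently there are sets of integers $G_n\subset[M_n,2M_n]$, with $|G_n|\sim M_n$, such that for every choice of $m_n\in G_n$,
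\begin{equation}\label{second}
v_{n,m_n}\to\sigma^2\quad\Longrightarrow\quad S_{n,m_n}\loi\NN(0,\sigma^2).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{mart} and the inequality $\sigma-\sigma_w\le\delta_w$ give, uniformly in $m\in[M_n,2M_n]$,
\begin{equation}\label{tri}
d_{n,m}\le\|S_{n,m}-Z_{n,m}\|_2+\delta_w+o(1).
\end{equation}
Lemma \ref{comp1} now gives (a), on letting $n$ and then $w$ tend to infinity.

Next, square (\ref{tri}). Use (\ref{pyth}) for the main term, and $\|S_{n,m}-Z_{n,m}\|_2\le\sqrt{v_{n,m}}+\sigma$ for the cross term. If $w$ is fixed large enough, then for large $n$
$$
d_{n,m}^2\le v_{n,m}-\sigma^2+\frac\eps2(1+v_{n,m})+2|R_{n,m}|.
$$
Thus $|R_{n,m}|>\frac\eps4(1+v_{n,m})$ on $\mathcal E_n(\eps)$. Lemma \ref{comp2}(i) with $\mathcal B=\mathcal E_n(\eps)$ gives (b), and Lemma \ref{comp2}(ii) gives the first part of (c). Finally, take for $G_n$ the complement of $\mathcal E_n(\eps_n)$, where $\eps_n\to0$ slowly enough.
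\end{proof}

\section{Regular processes}\label{examples}

Let $(\xi_t)$ be a stationary sequence, $T$ its shift and $\F_t=\sigma(\xi_s,\,s\le t)$. If $\bigcap_t\F_t$ is trivial, then $T$ is mixing. By martingale convergence, every centered square integrable process $X_t=F\big((\xi_{t+s})_{s\in\Z}\big)$ is then regular. No smoothness of $F$ is needed. Here are the main cases.

\begin{enumerate}
\item The $\xi_t$ are i.i.d., so that $X$ is a causal or non causal Bernoulli shift. This includes the usual stationary solutions of the linear, ARCH($\infty$), bilinear, Volterra and infinite memory models. One has $p_t\le\|X_0-X_0^{(t)}\|_2$, where $X_0^{(t)}$ is computed with an independent copy of $\xi_t$ (see Wu, 2005).

\item In particular, let $X$ be a Lipschitz function of a linear process with square integrable innovations and coefficients $O(|j|^{H-3/2})$, where $1/2<H<1$. Then $\delta_r=O(r^{H-1})$ and $\Lambda_n=O(n^{H-1/2})$.

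\item A Gaussian sequence with a spectral density has the law of a two-sided moving average of i.i.d. variables. All its square integrable functionals are therefore covered.

\item The sequence $\xi$ is strongly mixing, at any rate.

\item The sequence $\xi$ is $\theta$-weakly dependent, at any rate. For bounded Lipschitz $g$ the definition gives
$$\big\|\E\big(g(\xi_1,\ldots,\xi_v)\mid\F_{1-r}\big)-\E g(\xi_1,\ldots,\xi_v)\big\|_1\le v\,\mathrm{Lip}(g)\,\theta_r .$$
These functions and their shifts are dense in $L^1$, so the tail $\sigma$-field is trivial.
\end{enumerate}

\begin{remark}
The $\lambda$-weak dependence property does not imply regularity: a Gaussian sequence may have vanishing covariances and a singular spectrum. Such processes are covered by Bardet {\it et al.} (2008), under their rate condition, and are not covered here.
\end{remark}

\section{Applications to subsampling}\label{appli}

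\subsection{Optimality of the thresholds}

Let $(b_r)$ be a positive nonincreasing sequence with $b_r\to0$ and $b_{2r}\ge\frac23b_r$. Examples are $b_r=r^{-a}$ with $0<a\le1/2$, and sequences decreasing as slowly as one wishes. Put $B_n=\sum_{r\le n}b_r/\sqrt r$.

\begin{theorem}\label{sharp}
Let $\mathcal M_n\subset\{1,\ldots,n\}$ be nonempty sets of steps such that
$$\liminf_{n\to\infty}\ \frac1{B_n^2}\sum_{m\in\mathcal M_n}m=0.$$
There is an uncorrelated, sub-Gaussian, two-sided Bernoulli shift $X$ with $\sigma^2=1$ and $\delta_r=O(b_r)$, and there is a sequence $n_j\to\infty$, such that
$$S_{n_j,m_j}\loi V\zeta\qquad\mbox{for every choice of }m_j\in\mathcal M_{n_j}.$$
Here $\zeta$ is standard normal, and $V$ is independent of $\zeta$ and uniform on $\{0,\sqrt2\}$.
\end{theorem}

For this process $v_{n,m}=\sigma^2$ for all $n$ and $m$, and yet the limit is not Gaussian. Each part of Theorem \ref{main} is thus optimal in the class $\delta_r=O(b_r)$:
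\begin{itemize}
\item any given sequence of steps $m_n=o(B_n^2)$ may fail;
\item any given $o(B_n^2/M_n)$ steps of $[M_n,2M_n]$ may fail, so (b) is sharp up to a factor $M_n^{o(1)}$;
\item if $M_n=o(B_n)$, all the steps $m\le2M_n$ may fail together.
\end{itemize}

\subsection{A step which is independent of the rate}

\begin{cor}\label{univ}
The conclusion of Theorem \ref{main}(c) holds for every regular process if and only if $\liminf M_n/\sqrt n>0$.
\end{cor}

For instance, consider a strongly mixing or $\theta$-weakly dependent sequence with finite variance and absolutely summable covariances. Then $v_{n,m}\to\sigma^2$ as $m\to\infty$. So the C.L.T. holds at almost every step of order $\sqrt n$, however slowly the dependence coefficients decrease. This applies to Herrndorf's example.

\subsection{Fractional steps}

Systematic sampling with real step $1/\alpha\ge1$ and start $u\in[0,1)$ retains the times
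$$
I=\big\{1\le t\le n:\ t\alpha+u\in[0,\alpha)\ \mathrm{mod}\ 1\big\}.
$$
There are $|I|=[n\alpha+u]$ of them, and their gaps equal $[1/\alpha]$ or $[1/\alpha]+1$. Let $\overline X_I$ be the mean over $I$, and $\overline X_n$ the mean of the full sample.

For $1\le\kappa\le n/2$, the {\it design of size $\kappa$} draws $\alpha$ uniformly in $[\kappa/n,2\kappa/n]$ and $u$ uniformly in $[0,1)$, independently of each other and of the process.

\begin{theorem}[C.L.T. for fractional steps]\label{frac}
Let $X$ be regular, and use the design of size $\kappa_n$, with $\kappa_n\to\infty$ and $\kappa_n=o(n)$. For every $s\in\R$,
\begin{equation}\label{quenched}
\E\,\Big|\int_0^1\exp\Big(is\sqrt{|I|}\,(\overline X_I-\overline X_n)\Big)\,du-e^{-s^2\sigma^2/2}\Big|\to0 .
\end{equation}
Moreover $\sqrt{|I|}\;\overline X_I\loi\NN(0,\sigma^2)$ if and only if $\sqrt{\kappa_n}\;\overline X_n\to0$ in probability.
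\end{theorem}

Relation (\ref{quenched}) is a C.L.T. conditional on the data and on the step. It involves no condition on the rate or on the covariances. For long range dependence we obtain the following.

\begin{cor}\label{lrd}
Let $X$ be regular with $\rho(h)=O(h^{2H-2})$, where $1/2<H<1$. Let $\kappa_n\to\infty$, $\kappa_n=o(n^{2-2H})$ and $M_n=[n/\kappa_n]$. The normalized subsampled sum tends to $\NN(0,\sigma^2)$
\begin{itemize}
\item under the design of size $\kappa_n$;
\item at all integer steps $m_n\in G_n$ if $\kappa_n=O(\sqrt n)$, which is automatic when $H\ge3/4$;
\item at all integer steps of $[M_n,2M_n]$ if $\delta_r=O(r^{H-1})$.
\end{itemize}
\end{cor}

Every rate $o(n^{1-H})$ is therefore reached. Fractional Gaussian noise shows that this range cannot be enlarged. When $H=3/4$, the condition $\lambda_mk^{3/2}\to0$ with $\lambda_r=r^{2H-2}$ allows the rates $o(n^{1/8})$. Corollary \ref{lrd} gives $o(n^{1/4})$ from a bound on the covariances only.

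\subsection{A step computed from the data}

Suppose now that the mean $\mu$ is unknown and that $X-\mu$ is regular. Choose integers $\ell_n\le n/2$ with $\ell_n\to\infty$ and $\ell_n=o(n)$, and set
$$
\widehat\kappa_n=1\vee\Big(\ell_n\wedge(\overline X_{\ell_n}-\overline X_n)^{-2}\Big).
$$
Reading the rate on a shorter block is an idea of Bertail, Politis and Romano (1999). Let $\widehat\sigma_n^2$ be the empirical variance of the full sample.

\begin{cor}\label{adapt}
Assume that $a_n(\overline X_n-\mu)$ has a limit law with no atom at $0$, where $(a_n)$ is regularly varying with a positive index. Given the data, use the design of size $\widehat\kappa_n$. Then
$$
\sqrt{|I|}\ \frac{\overline X_I-\mu}{\widehat\sigma_n}\loi\NN(0,1),
$$
and $|I|$ has the exact order $\ell_n\wedge a_{\ell_n}^2$ in probability.
\end{cor}

The procedure uses neither $(a_n)$ nor the limit law, which may for example be Gaussian, stable, or the Rosenblatt law of Taqqu (1975). If $a_n=O(\sqrt n)$ and $\ell_n=[n/\log n]$, the resulting confidence interval has length $1/a_n$ up to a power of $\log n$.

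The scaling assumption cannot simply be dropped. The next statement, in the spirit of P\"otscher (2002), applies to every method.

\begin{prop}\label{imp}
There are no intervals $J_n$, computed from $X_1,\ldots,X_n$ and possibly randomized, with the following property: for every stationary Gaussian sequence with a spectral density and any mean $\mu$, the length of $J_n$ tends to $0$ in probability and $\liminf\P(\mu\in J_n)\ge0.9$.
\end{prop}

\section{Proofs}\label{proofs}

We write $e(x)=e^{2\pi ix}$, and $l$ is a nonnegative integer in dyadic sums. Since $(\delta_r)$ is nonincreasing,
\begin{equation}\label{dyadic}
\Lambda_n\le\sum_{2^l\le n}2^{l/2}\delta_{2^l}\le2\Lambda_n .
\end{equation}
The same holds for $(b_r)$ and $B_n$. For each $s$ the variables $P_{t+s}X_t$, $t\in\Z$, are orthogonal and have norm $p_s$. Hence, for all $x$,
\begin{equation}\label{Yhat}
\Big\|\frac1{\sqrt n}\sum_{t=1}^nY_t\,e(tx)\Big\|_2\le K .
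\end{equation}

\begin{proof}[Proof of Lemma \ref{mart}]
It suffices to consider a sequence of sets and weights with $x^*=\max|x_t|\to0$. The variable $Y_t$ is $\F_{t+w-1}$-measurable and $\E(Y_t\mid\F_{t-w})=0$. So $(x_tY_t)_{t\in I}$ is a martingale difference array, whose sum has variance $\sigma_w^2$. By the C.L.T. of McLeish (1974), it is enough to check that $\E\max_t x_t^2Y_t^2\to0$ and that $\sum x_t^2Y_t^2\to\sigma_w^2$ in probability.

The first point follows from the bound $\E\max_t x_t^2Y_t^2\le\eta^2+\E\big(Y_0^2\mathbf 1_{|Y_0|>\eta/x^*}\big)$, valid for all $\eta>0$. For the second, let $\gamma$ be the covariance function of $(Y_t^2\wedge A)$. It tends to $0$ because $T$ is mixing. For every $L$,
$$
\mathrm{Var}\Big(\sum_{t\in I}x_t^2\,(Y_t^2\wedge A)\Big)\le\sup_{|h|>L}|\gamma(h)|+(2L+1)\,\gamma(0)\,(x^*)^2 ,
$$
so this variance tends to $0$. The truncation changes the sum by at most $\E(Y_0^2-A)_+$ in $L^1$, which is small for large $A$.
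\end{proof}

\begin{proof}[Proof of Lemma \ref{comp1}]
For $J\subset\Z$ let $X_t^J=\sum_{s\in J}P_{t+s}X_t$. Let $\nu_J$ be the minimum of $k$ and of the largest number of points of $J$ in one class modulo $m$. Orthogonality and the Cauchy--Schwarz inequality give
$$
\Big\|\frac1{\sqrt k}\sum_{i=1}^kX^J_{im}\Big\|_2^2
=\frac1k\sum_{t\in\Z}\Big\|\sum_{1\le i\le k,\ t-im\in J}P_tX_{im}\Big\|_2^2\le\nu_J\sum_{s\in J}p_s^2 .
$$
Define $l_0$ and $L$ by $m/4<2^{l_0}\le m/2$ and $2^L\le n<2^{L+1}$. We split $\{|s|\ge w\}$ into the following sets:
\begin{itemize}
\item $\{w\le|s|<2^{l_0}\}$, for which $\nu_J\le1$;
\item $\{2^l\le|s|<2^{l+1}\}$ with $l_0\le l<L$, for which $\nu_J\le2(2^l/m+1)\le10\cdot2^l/m$;
\item $\{|s|\ge2^L\}$, for which $\nu_J\le k\le2\cdot2^L/m$.
\end{itemize}
Therefore $\|S_{n,m}-Z_{n,m}\|_2\le\delta_w+\sqrt{10/m}\,\sum_{l\le L}2^{l/2}\delta_{2^l}$, and (\ref{dyadic}) concludes.
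\end{proof}

\begin{proof}[Proof of Lemma \ref{comp2}]
We have $|c(h)|\le\sum_{|s|<w}p_s\,p_{s-h}$. Put $\Gamma(r)=\big(\sum_{|h|\ge r}c(h)^2\big)^{1/2}$. Minkowski's inequality gives $\Gamma(0)\le K\sigma$, and $\Gamma(2^l)\le K\delta_{2^{l-1}}$ when $2^l\ge2w$. By (\ref{dyadic}),
\begin{equation}\label{tail}
\sum_{2w\le2^l\le n}2^{l/2}\,\Gamma(2^l)\le3K\Lambda_n .
\end{equation}

\smallskip\noindent{\it Part (i).}
Let $N(h)$ be the number of elements of $\mathcal B$ which divide $h$. Then
$$\sum_{m\in\mathcal B}|R_{n,m}|\le\sum_{M\le|h|\le n}|c(h)|\,N(h).$$
For $m\le2M$ we have $\sum_{m'\le2M}\gcd(m,m')\le\sum_{d\mid m}d\cdot2M/d\le2M\tau(M)$. Hence
$$
\sum_{0<|h|<2^{l+1}}N(h)^2\le2^{l+2}\sum_{m,m'\in\mathcal B}\frac{\gcd(m,m')}{mm'}\le\frac{8\cdot2^l\,\tau(M)\,|\mathcal B|}M .
$$
Apply the Cauchy--Schwarz inequality on each block $2^l\le|h|<2^{l+1}$. Only blocks with $2w\le2^l\le n$ occur, so (\ref{tail}) gives the result.

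\smallskip\noindent{\it Part (ii).}
Write $M=M_n$ and let $m\in[M,2M]$. Consider the trigonometric polynomials
$$
f(x)=\sum_{|h|<n}\Big(1-\frac{|h|}n\Big)\rho(h)\,e(hx),\qquad
g(x)=\sum_{|h|<n}\Big(1-\frac{|h|}n\Big)c(h)\,e(hx).
$$
Here $f(x)$ is the variance of $n^{-1/2}\sum_{t=1}^nX_te(tx)$, and $g(x)$ is the covariance of this sum with the corresponding sum for $Y$. By (\ref{Yhat}), $|g|^2\le K^2f$.

Averaging over the points $a/m$, $0\le a<m$, keeps only the frequencies $h=jm$. The weights $(1-|j|m/n)_+$ and $(1-|j|/k)_+$ differ by at most $1/k$, and both vanish for $|j|>k$. Therefore
\begin{equation}\label{avg}
\frac1m\sum_af\Big(\frac am\Big)\le v_{n,m}+2\sigma^2,\qquad
\Big|\frac1m\sum_ag\Big(\frac am\Big)-c(0)-R_{n,m}\Big|\le2\,\Gamma(M).
\end{equation}

Fix integers $L,D\ge1$ and take $n$ so large that $M\ge2L\vee 2w$. Write $g=g_0+g_1$, where $g_0$ carries the frequencies $|h|<L$. These are distinct modulo $m$. So over the points $a/m$, the mean of $g_0$ is $c(0)$ and the mean of $|g_0|^2$ is at most $K^2\sigma^2$. With (\ref{avg}) this gives
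\begin{equation}\label{g1}
|R_{n,m}|\le\frac1m\sum_a\Big|g_1\Big(\frac am\Big)\Big|+2\,\Gamma(M),\qquad
\frac1m\sum_a\Big|g_1\Big(\frac am\Big)\Big|^2\le2K^2(v_{n,m}+3\sigma^2).
\end{equation}
Split the first mean as $R'_m+R''_m$, according to whether $\gcd(a,m)>D$ or $\gcd(a,m)\le D$.

The fractions in $R'_m$ are few, and the variance controls them. Their proportion $\pi_m$ is at most $\sum_{d\mid m,\,d>D}1/d$, so
$$\sum_{m\le2M}\pi_m\le2M\sum_{d>D}d^{-2}\le\frac{2M}D.$$
By (\ref{g1}) and the Cauchy--Schwarz inequality, $R'_m\le C\sqrt{\pi_m}\,(1+v_{n,m})$, where $C$ depends only on $K$ and $\sigma$. Thus
\begin{equation}\label{major}
\frac1M\sum_{m=M}^{2M}\frac{R'_m}{1+v_{n,m}}\le\frac{2C}{\sqrt D}.
\end{equation}

The fractions in $R''_m$ are shared by few steps. Let $\mathcal Q$ be the set of rationals of $[0,1)$ with denominator at most $2M$. Its points are $(4M^2)^{-1}$-separated modulo $1$, so $|\mathcal Q|\le4M^2$. Each of them equals $a/m$ for at most $D$ pairs with $\gcd(a,m)\le D$. Hence
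$$
\frac1M\sum_{m=M}^{2M}R''_m\le\frac D{M^2}\sum_{x\in\mathcal Q}|g_1(x)|\le\frac{2D}M\Big(\sum_{x\in\mathcal Q}|g_1(x)|^2\Big)^{1/2}.
$$
The large sieve inequality (Montgomery and Vaughan, 1973) states that, if $h$ runs over $N$ consecutive integers,
$$
\sum_{x\in\mathcal Q}\Big|\sum_hz_h\,e(hx)\Big|^2\le(N+4M^2)\sum_h|z_h|^2 .
$$
Let $M^2\le2^{l_1}<2M^2$. We apply this inequality to the part of $g_1$ with $|h|<2^{l_1}$, where $N+4M^2\le8M^2$. We also apply it to each block $2^l\le|h|<2^{l+1}$ with $l\ge l_1$, where $N+4M^2\le8\cdot2^l$. Minkowski's inequality and (\ref{tail}) then yield
\begin{equation}\label{minor}
\frac1M\sum_{m=M}^{2M}R''_m\le6D\Big(\Gamma(L)+\frac{3K\Lambda_n}M\Big).
\end{equation}
By (\ref{g1}), (\ref{major}) and (\ref{minor}), the upper limit of the quantity in (ii) is at most $2C/\sqrt D+6D\,\Gamma(L)$. Let $L\to\infty$ and then $D\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
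The flat spectrum is shared among independent noises. The $j$-th noise has a very persistent volatility, and it receives the frequencies which are seen by the steps of $\mathcal M_{n_j}$. Below, $C$ depends only on $b_1$.

Put $Q_n=\sum_{m\in\mathcal M_n}m$ and $n_0=1$. Choose $n_j>n_{j-1}$ such that
$$\eps_j:=\sqrt{jQ_{n_j}}\big/B_{n_j}\le2^{-j}\,n_{j-1}^{-1/2}.$$

\smallskip\noindent{\it Step 1: cut-off functions.}
Fix $j\ge1$, write $n=n_j$, and let $2^L\le n<2^{L+1}$. Let $\mathcal Q_j\subset\R/\Z$ be the set of all points $a/m$ with $m\in\mathcal M_n$. It is symmetric and has at most $Q_n$ elements. For $0\le l\le L$ put
$$\chi_l(x)=1\wedge\big(2-2^l\,\mathrm{dist}(x,\mathcal Q_j)/j\big)_+ .$$
This function is $2^l$-Lipschitz and its support has measure at most $4jQ_n2^{-l}$. So, in $L^2(\R/\Z)$,
$$
\|\chi_l\|_2\le2\sqrt{jQ_n}\,2^{-l/2},\qquad
\|\chi_l(\cdot+y)-\chi_l\|_2\le4\sqrt{jQ_n}\,2^{-l/2}\,(1\wedge2^l|y|).
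$$
Let $\beta_l=b_{2^l}-b_{2^{l+1}}$ for $l<L$, and $\beta_L=b_{2^L}$. Summation by parts and (\ref{dyadic}) give
$$\Sigma:=\sum_{l\le L}2^{l/2}\beta_l\ge(1-2^{-1/2})\sum_{l\le L}2^{l/2}b_{2^l}\ge B_n/4 .$$
Define
$$\phi_j=\frac\pi{2\Sigma}\sum_{l\le L}2^{l/2}\beta_l\,\chi_l .$$
This function is even, takes values in $[0,\pi/2]$, and equals $\pi/2$ within distance $j/n$ of $\mathcal Q_j$.

For every $r\ge1$ we have $\sum_l\beta_l(1\wedge2^l/r)\le7b_r$. Indeed, the terms with $2^l\ge r$ telescope to at most $b_r$. The others add up to at most $6b_r$, because $2^lb_{2^l}$ grows by a factor at least $4/3$ with each $l$. Also $\sum_l\beta_l=b_1$. Consequently
\begin{equation}\label{phi}
\|\phi_j\|_2\le C\eps_j,\qquad\|\phi_j(\cdot+y)-\phi_j\|_2\le C\eps_j\,b_r\quad\mbox{for }|y|\le1/r .
\end{equation}

\smallskip\noindent{\it Step 2: filters.}
Set $\phi_0=\pi/2$ and $A_j=\sin\phi_j\prod_{i>j}\cos\phi_i$ for $j\ge0$. Then $\sum_{j\le J}A_j^2=\prod_{i>J}\cos^2\phi_i$. By (\ref{phi}), $\sum\phi_i<\infty$ almost everywhere, and so $\sum_jA_j^2=1$ almost everywhere.

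The vector $A=(A_j)$ is the coordinatewise limit of the unit vectors of $\ell^2$ given by $z_0=\mathbf e_0$ and $z_J=\cos\phi_J\,z_{J-1}+\sin\phi_J\,\mathbf e_J$, where $(\mathbf e_j)$ is the canonical basis. Induction on $J$ shows that
$$\|A(x)-A(x')\|_{\ell^2}\le\sum_j|\phi_j(x)-\phi_j(x')| .$$
The Fourier coefficients $\widehat A_j(h)$ are real. By Parseval's identity and (\ref{phi}),
$$\sum_{j,h}\widehat A_j(h)^2\,|e(hy)-1|^2\le Cb_r^2\qquad\mbox{for }|y|\le1/r.$$
When $|h|\ge r$, the mean of $|e(hy)-1|^2$ over $y\in[0,1/r]$ is at least $1$. Hence
\begin{equation}\label{Atail}
\sum_j\sum_{|h|\ge r}\widehat A_j(h)^2\le Cb_r^2 .
\end{equation}

\smallskip\noindent{\it Step 3: the process.}
Let $(\zeta^j_t)$ be i.i.d. standard normal variables. Let $V^j$, $j\ge0$, be stationary chains on $\{0,\sqrt2\}$, independent of each other and of the $\zeta^j_t$. At each time $V^j$ is redrawn uniformly with probability $q_j>0$, and otherwise keeps its value. We take $q_0=1$ and choose the other $q_j$ below.

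All these variables are causal functions of one i.i.d. sequence. For its filtration, the products $V^j_t\zeta^j_t$ are orthonormal martingale differences. Put
$$
X_t=\sum_{j\ge0}X^j_t,\qquad X^j_t=\sum_{h\in\Z}\widehat A_j(h)\,V^j_{t-h}\,\zeta^j_{t-h}.
$$
The spectral density of $X$ is $\sum A_j^2=1$, and (\ref{Atail}) says that $\delta_r=O(b_r)$. Given the chains, $X_0$ is centered Gaussian with variance at most $2$. So $X_0$ is sub-Gaussian.

\smallskip\noindent{\it Step 4: the limit.}
Let $n=n_j$ and $m\in\mathcal M_n$. Let $S^j$ be the sum (\ref{S}) for $X^j$, and $s^2$ its variance. With $F_k(y)=k^{-1}|\sum_{i=1}^ke(iy)|^2$,
$$\|S_{n,m}-S^j\|_2^2=1-s^2=\int_0^1F_k(mx)\big(1-A_j(x)^2\big)\,dx .$$
If $\mathrm{dist}(x,\mathcal Q_j)>j/n$, then $\mathrm{dist}(mx,\Z)>j/(2k)$. Since $F_k(y)\le1/(4ky^2)$ for $|y|\le1/2$, these $x$ contribute at most $1/j$. For the other $x$ we have $1-A_j^2\le\sum_{i>j}\phi_i^2$ and $F_k\le n_j$. Therefore
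$$1-s^2\le\frac1j+Cn_j\sum_{i>j}\eps_i^2\le\frac1j+C4^{-j}.$$

Finally, write $S^j=\sum_tx_tV^j_t\zeta^j_t$. The coefficients $x_t$ do not depend on $q_j$, and $\sum x_t^2=s^2$. By dominated convergence,
$$\Big\|S^j-V^j_0\sum_tx_t\zeta^j_t\Big\|_2^2=\sum_tx_t^2\,\E(V^j_t-V^j_0)^2\to0\qquad\mbox{as }q_j\to0 .$$
Choose $q_j$ so that this is at most $1/j$ for all $m$ in the finite set $\mathcal M_{n_j}$. The variable $V^j_0\sum x_t\zeta^j_t$ has the law of $sV\zeta$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{univ}]
Sufficiency follows from $\Lambda_n=o(\sqrt n)$. Conversely, suppose that $M_n/\sqrt n\to0$ along a subsequence. Take a positive nonincreasing sequence $\eta_r\to0$ with $\eta_n^2\ge M_n/\sqrt n$ on this subsequence, and put $b_r=\max_{s\le r}\eta_s\sqrt{s/r}$. Then $(b_r)$ decreases to $0$, $b_{2r}\ge b_r/\sqrt2$, and $B_n\ge\sqrt n\,\eta_n$. Hence $\liminf M_n/B_n=0$. Apply Theorem \ref{sharp} with $\mathcal M_n=\{1,\ldots,2M_n\wedge n\}$.
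\end{proof}

\begin{proof}[Proof of Theorem \ref{frac}]
Write $\kappa=\kappa_n$. For $x\in\R^n$ put $U(x)=\sqrt{|I|}\,(\overline x_I-\overline x_n)$. We first show that, for deterministic $x$,
\begin{equation}\label{design}
\E\,U(x)^2\le\frac{48}n\sum_{t=1}^nx_t^2 .
\end{equation}
We may assume that $\overline x_n=0$. Let $P(y)=\sum x_te(ty)$, $\psi(y)=1\wedge y^{-2}$ and $a=\kappa/n$. The $j$-th Fourier coefficient of $\mathbf 1_{[0,\alpha)}$ has modulus at most $\alpha\wedge|j|^{-1}$, and $P(0)=0$. So Parseval's identity in $u$ gives
$$\int_0^1\Big(\sum_{t\in I}x_t\Big)^2du\le2\alpha^2\sum_{j\ge1}\psi(j\alpha)\,|P(j\alpha)|^2 .$$
Since $|I|\ge n\alpha/2$ and $\alpha\le2a$,
$$
\E\,U(x)^2\le\frac8n\sum_{j\ge1}\int_a^{2a}\psi(j\alpha)|P(j\alpha)|^2d\alpha
=\frac8n\int_0^\infty\psi(y)|P(y)|^2\sum_{y/(2a)\le j\le y/a}\frac1j\ dy .
$$
The inner sum is at most $2$. By periodicity, $\int_0^\infty\psi|P|^2\le3\sum x_t^2$. This proves (\ref{design}).

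It follows that $\|U(X)-U(Y)\|_2\le7\delta_w$. Let $Z(\alpha,u)=|I|^{-1/2}\sum_{t\in I}Y_t$. By (\ref{Yhat}), $\|U(Y)-Z\|_2\le K\sqrt{3\kappa/n}\to0$. As $w$ is arbitrary, (\ref{quenched}) will follow if
$$\varphi:=\int_0^1e^{isZ(\alpha,u)}du\longrightarrow e^{-s^2\sigma_w^2/2}\qquad\mbox{in }L^2 .$$

Lemma \ref{mart} gives $\E\varphi\to e^{-s^2\sigma_w^2/2}$. For the second moment we follow Hoeffding (1952) and take an independent start $u'$, with sample $I'$. If $t\in I$ and $t'\in I'$, then $\mathrm{dist}(u-u',\Z)<(|t-t'|+1)\alpha$. So outside an event of probability at most $8w\kappa/n$, the sets $I$ and $I'$ are at distance at least $2w$. Lemma \ref{mart} then applies to $(Z(\alpha,u)-Z(\alpha,u'))/\sqrt2$, and $\E|\varphi|^2\to e^{-s^2\sigma_w^2}$. This proves (\ref{quenched}).

Finally, $\big|\sqrt{|I|}-\sqrt{n\alpha}\big|\le1$ and $\overline X_n\to0$ in probability. Thus
$$\sqrt{|I|}\;\overline X_I=U(X)+\sqrt{n\alpha}\;\overline X_n+o_\P(1).$$
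The second term does not depend on $u$. By (\ref{quenched}),
\begin{equation}\label{conv}
\E\exp\big(is\sqrt{|I|}\;\overline X_I\big)=e^{-s^2\sigma^2/2}\ \E\exp\big(is\sqrt{n\alpha}\;\overline X_n\big)+o(1).
\end{equation}
So the C.L.T. holds if and only if $\sqrt{n\alpha}\,\overline X_n\to0$ in probability. It remains to recall that $\kappa\le n\alpha\le2\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{lrd}]
We have $\kappa_n\E\overline X_n^2=O(\kappa_nn^{2H-2})\to0$, so Theorem \ref{frac} gives the first case. For $m\in[M_n,2M_n]$,
$$|v_{n,m}-\sigma^2|\le2\sum_{j=1}^k|\rho(jm)|=O(k\,n^{2H-2})\to0 ,$$
and Theorem \ref{main}(c) gives the second case. In the third case $\Lambda_n^2=O(n^{2H-1})=o(M_n)$, and Theorem \ref{main}(a) applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{adapt}]
We may take $\mu=0$. Regular variation gives $a_{\ell_n}/a_n\to0$. Hence $a_{\ell_n}(\overline X_{\ell_n}-\overline X_n)$ has a limit law with no atom at $0$. With $\kappa_n=\ell_n\wedge a_{\ell_n}^2$, the ratio $\widehat\kappa_n/\kappa_n$ is therefore tight in $(0,\infty)$.

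On the event $2^{-J}\le\widehat\kappa_n/\kappa_n\le2^J$, the conditional density of $\alpha$ given the data is at most $4^J$ times the sum of its densities under the designs of sizes $2^i\kappa_n$, $|i|\le J$. Theorem \ref{frac} applies to each of these designs, and $J$ is arbitrary. So (\ref{quenched}), and with it (\ref{conv}), also holds for the design of size $\widehat\kappa_n$.

Moreover $\sqrt{n\alpha}\,\overline X_n=O_\P(a_{\ell_n}/a_n)\to0$, and $\widehat\sigma_n\to\sigma>0$ by the ergodic theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{imp}]
Suppose that such intervals exist. We build centered Gaussian sequences $X^j$ with spectral densities, starting from an i.i.d. standard sequence $X^0$.

Given $X^{j-1}$, take a small $\eps_j\in(0,2^{-j})$ and an independent standard normal variable $W$. Conditionally on $W$, the sequence $(X^{j-1}_t+\eps_jW)_t$ has a spectral density and a nonzero mean. For these data, $\limsup\P(0\in J_n\mid W)\le0.1$. By Fatou's lemma, $\P(0\in J_{n_j})<0.2$ for some $n_j>n_{j-1}$.

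Put $X^j=X^{j-1}+\eps_jW^j$, where $W^j$ is an independent Gaussian AR(1) sequence with variance $1$. A nondegenerate centered Gaussian law on $\R^{n_j}$ depends continuously, in total variation, on its covariance matrix. So if the autoregressive coefficient is close enough to $1$, and the later $\eps_i$ are small enough, the limit $X=\lim X^j$ satisfies $\P(0\in J_{n_j})<0.3$ for every $j$. But $X$ is centered, Gaussian, and has a spectral density. This is a contradiction.
\end{proof}

\end{document}
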